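# Profiting from long memory: Weighted estimators for categorical data driven by Gaussian factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations, weighting to a known marginal of a contingency table lowers the variance by a constant factor. We show that under long memory a known marginal can change the rate of convergence. The observations are an unknown function of geometrically mixing noise and of $d$ latent Gaussian factors with a common memory exponent $D\in(0,1)$. One marginal, with $J$ categories, is known. Under generic rank conditions, the minimax exponent for estimating the other marginal is $D/2$ if $J\le d$, it is $\min(D,1/2)$ if $d<J<(d+1)(d+2)/2$, and it is $1/2$ for larger $J$. With one factor, three known probabilities therefore give the rate $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$ and every $D$. For $d$ ordered probit variables with invertible loadings and at least three levels each, known two-way tables give exactly $n^{-1/2}$. All rates are attained by weighted frequencies whose weights, possibly negative, do not depend on the variable of interest.

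*Keywords:* contingency table; calibration; long-range dependence; Hermite expansion; minimax rate.

## 1. Introduction

Categorical records are often collected over time, under conditions that drift slowly. Even a long sample is then unrepresentative, because some conditions have lasted longer than their share. If the population distribution of one recorded variable is known, it is natural to correct the sample by weighting.

Niebuhr and Trabs (2016) analyse such a correction for independent pairs $(X_t,Y_t)$. They rescale the columns of the empirical table to the known law of $Y$ and show that the asymptotic covariance of the row frequencies decreases whenever $X$ and $Y$ are dependent. They also remark that the effect of weighting may be different for serially dependent observations. Much more is at stake in that case. If correlations decay like $s^{-D}$ with $0<D<1$, relative frequencies converge only at the rate $n^{-D/2}$ (Dehling and Taqqu, 1989). We ask how much of this loss a known marginal can recover.

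We answer the question for observations driven by $d$ latent Gaussian long-memory factors through an unknown link. Rescaling the columns generically leaves the rate at $n^{-D/2}$, and it can even destroy a parametric rate. Regression adjustments do better, but to reach $n^{-1/2}$ they need a number of categories that diverges as $D\to0$. Our main result is that a fixed number of categories suffices. Under generic rank conditions, the minimax exponent $\kappa$ of the rate $n^{-\kappa}$ takes only three values:

| categories of the known marginal | $\kappa$ |
|---|---|
| $J\le d$ | $D/2$ |
| $d<J<(d+1)(d+2)/2$ | $\min(D,1/2)$ |
| $J\ge (d+1)(d+2)/2$ | $1/2$ |

The reason is as follows. The sampling error has slowly converging components of every Hermite order below $1/D$. The first two orders imitate a change of the latent mean and covariance, so external information is needed to detect them. The higher orders imitate a departure from Gaussianity. We show that they can be detected from serial moments of $Y$, although neither the factors nor the link are known, and that one set of weights removes all orders at once.

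Adjustment to known marginals goes back to Deming and Stephan (1940). For independent data see Bickel, Ritov and Wellner (1991), Deville and Särndal (1992) and Albertus and Berthet (2019). Kitamura (1997) weights blocks of weakly dependent observations to satisfy moment conditions, and Penev et al. (2004) use marginal information for Markov chains. In these works the gain is a constant factor.

Under long memory, deterministic weights do not improve the rate for a mean (Adenstedt, 1974), and the blockwise empirical likelihood of Nordman, Sibbertsen and Lahiri (2007) also operates at the slow rate. Two earlier ideas are closest to ours. Low-frequency regression can remove a shared long-memory component (Robinson, 1994). Standardising an observed Gaussian series removes the first two Hermite terms (Beran and Ghosh, 1991). We are not aware of an earlier result that removes all orders using a fixed number of known probabilities, or of the matching lower bounds.

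Section 2 introduces the model and describes the error of a single frequency. Section 3 contains the estimators and the minimax theory. Section 4 treats ordinal variables, and Section 5 draws conclusions. The proofs are collected in Section 6.

## 2. One-dimensional distributions

We observe
$$(X_t,Y_t)=F(\xi_t,\zeta_t)\in\{1,\dots,I\}\times\{1,\dots,J\},\qquad t=1,\dots,n,$$
where $I\ge2$, the measurable map $F$ is unknown, and the processes $\xi$ and $\zeta$ are unobserved. The dimension $d$ of $\xi_t$ and a constant $\Lambda\ge2$ are given.

**Assumption (A).** The process $\xi$ is centred, stationary and Gaussian, with $\operatorname{Cov}(\xi_0)=\mathrm{Id}$ and
$$r(s):=\mathbb E[\xi_s\xi_0^\top]=\int_{-\pi}^{\pi}e^{\mathrm is\lambda}f(\lambda)\,d\lambda .$$
For some $D\in[1/\Lambda,1-1/\Lambda]$,
$$\Lambda^{-1}|\lambda|^{D-1}\mathrm{Id}\le f(\lambda)\le\Lambda|\lambda|^{D-1}\mathrm{Id},\qquad |r(s)|\le\Lambda|s|^{-D}.$$
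The process $\zeta$ is stationary and independent of $\xi$, and its strong mixing coefficients satisfy $\alpha_\zeta(s)\le\Lambda e^{-s/\Lambda}$.

None of our estimators uses $D$, $f$ or the law of $\zeta$. Let $(p_{ij})$ be the law of $(X_0,Y_0)$, with marginals $p_{i\cdot}$ and $p_{\cdot j}>0$. We state results for $p_{1\cdot}$; the same weights serve for every row. Hats denote relative frequencies. Constants $c,C>0$ and the symbols $O_P$ and $o(1)$ are uniform over the models satisfying the assumptions in force, unless a single model is fixed.

Given an integer $K\ge1$, put
$$B=\binom{d+K}{K},\qquad m=\lfloor n/(B+1)\rfloor,$$
and split $\{1,\dots,Bm\}$ into $B$ consecutive blocks of length $m$. Let $H_\alpha$, $\alpha\in\mathbb N_0^d$, be the monic Hermite polynomials. Write $h_{\alpha,b}$ for the average of $H_\alpha(\xi_t)$ over block $b$, and $h_b=(h_{\alpha,b})_{1\le|\alpha|\le K}$.

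The first lemma is a version of the classical reduction principle (Taqqu, 1975; Ho and Hsing, 1996) that keeps track of the length of a window.

**Lemma 2.1.** *Assume (A) and fix $k$ and $K$. Let $t_1,\dots,t_k\in\{0,\dots,\ell\}$ be distinct, with $\ell\ge1$. Let $S_t$ be a fixed function, bounded by one, of the observations at times $t+t_1,\dots,t+t_k$. Let $\mu(x)$ be the expectation of $S_0$ when every $\xi_s$ is replaced by $\xi_s+x$. Then the average of $S_t$ over block $b$ equals*
$$\mu(0)+\sum_{1\le|\alpha|\le K}\frac{\partial^\alpha\mu(0)}{\alpha!}h_{\alpha,b}+R_b,\qquad \mathbb ER_b^2\le\frac Cm\Big(\ell+\sum_{s=1}^ms^{-(K+1)D}\Big).$$

If $(K+1)D>1$, the slow part of every such average is thus a linear function of the same vector $h_b$. Bounded weights can cancel this vector.

**Lemma 2.2.** *Assume (A). Almost surely there is $w^*\in\mathbb R^B$ with $\sum_bw_b^*=1$ and $\sum_bw^*_bh_b=0$. It satisfies $|w^*|=O_P(1)$.*

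We therefore consider estimators
$$\check p_{1\cdot}=\sum_{b=1}^Bw_b\,\hat p^{(b)}_{1\cdot},\qquad\sum_{b=1}^Bw_b=1,\tag{2.1}$$
where $\hat p^{(b)}_{1\cdot}$ is the relative frequency in block $b$. The weights $w^*$ depend on the latent process, and the case $J=1$ of Corollary 3.5 shows that they cannot be imitated without outside information.

## 3. Contingency tables

From now on $(p_{\cdot1},\dots,p_{\cdot J})$ is known. Put
$$g(y)=(\mathbb 1_{\{y=j\}}-p_{\cdot j})_{j<J}.$$
Let $A_k$ be the matrix with columns $\mathbb E[g(Y_0)H_\alpha(\xi_0)]/\alpha!$ for $1\le|\alpha|\le k$. Let $b_k$ be the analogous row vector for $\mathbb 1_{\{X_0=1\}}$. We use two rank conditions.

**(R1)** $J>d$, and the first $d$ rows of $A_1$ form a matrix $A$ with $|Av|\ge|v|/\Lambda$ for all $v$.

**(R2)** $|A_2v|\ge|v|/\Lambda$ for all $v$.

The matrix $A_2$ is the Jacobian of the known marginal with respect to the mean and covariance of $\xi_0$. It has $d(d+3)/2$ columns, so (R2) requires $J\ge(d+1)(d+2)/2$. When the dimensions permit, each condition holds for some $\Lambda$ outside a null set of coefficient matrices. This is what we mean by generic.

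We first examine the column-adjusted estimator $\tilde p_{1\cdot}=\sum_jp_{\cdot j}\hat p_{1j}/\hat p_{\cdot j}$ of Niebuhr and Trabs (2016) and the regression adjustments. Bars denote sample means.

**Proposition 3.1.** *Fix a model satisfying (A).*

*(a) Let $v=\mathbb E[\xi_0(\mathbb 1_{\{X_0=1\}}-P(X_0=1\mid Y_0))]$. Then $\tilde p_{1\cdot}-p_{1\cdot}=v^\top\bar\xi+o_P(n^{-D/2})$, and $\operatorname{Var}(v^\top\bar\xi)\asymp|v|^2n^{-D}$.*

*(b) If $b_k$ is not in the row space of $A_k$, then $\inf_\beta\mathbb E(\hat p_{1\cdot}-\beta^\top\bar g-p_{1\cdot})^2\ge cn^{-kD}$.*

For an example, let $d=1$ and let the $X_t$ be fair coins, independent of each other and of $\xi$. Let $Y_t$ be binary with $P(Y_t=1\mid X_t,\xi_t)=(\mathbb 1_{\{X_t=1\}}+\Phi(\xi_t))/2$, where $\Phi$ is the normal distribution function. Then $v=-1/(8\sqrt\pi)$. The unweighted frequency has rate $n^{-1/2}$, whereas the adjusted one has rate $n^{-D/2}$.

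For $d=1$, part (b) applies generically with $k=J$. Even the best regression coefficients then need $J\ge1/D$ for a mean squared error of order $1/n$.

Let $G_t$ consist of the first $d$ coordinates of $g(Y_t)$, and let $\bar G_b$ and $\bar g_b$ denote block averages. Calibrating the blocks to these $d$ probabilities already improves the rate.

**Theorem 3.2.** *Assume (A) and (R1), and take $K=1$. Let $w$ solve $\sum_bw_b=1$ and $\sum_bw_b\bar G_b=0$, with equal weights if this system is singular. Then*
$$\check p_{1\cdot}-p_{1\cdot}=O_P(e_n),\qquad e_n^2=\frac1n\sum_{s=1}^ns^{-2D}.$$

Here $e_n\asymp n^{-\min(D,1/2)}$, with an extra factor $\sqrt{\log n}$ if $D=1/2$.

To remove the higher orders, we also require the weighted serial moments of $G$ to fit some Gaussian factor model. Fix $\varepsilon\in(0,1/2)$ and put
$$K=\lceil\Lambda\rceil,\qquad M=\lceil\Lambda/\varepsilon\rceil,\qquad L=\lceil n^\varepsilon\rceil,\qquad\delta=L/\sqrt m.$$
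For a small constant $\gamma>0$ let
$$T_k(\ell)=\{t\in\{1,\dots,\ell\}^k:\ |t_i-t_l|\ge\gamma\ell\text{ for }i\ne l\}.$$
The vector $\mathbf S_b$ consists of $\bar g_b$ and of the averages, over $s$ in block $b$, of
$$G_{s+t_1}\otimes\dots\otimes G_{s+t_k},\qquad t\in T_k(\ell),\quad2\le k\le M+1,\quad\ell\in\{L,L^2\}.$$
These are observable for large $n$. For an array $z$ indexed in this way, let $\|z\|_{k,\ell}^2$ be the average of $|z_t|^2$ over $T_k(\ell)$. Put $\|z\|^2=|z_0|^2+\sum_{k,\ell}\|z\|_{k,\ell}^2$, where $z_0$ is the component corresponding to $\bar g_b$.

The fitted moments depend on tensors $\theta_j\in\mathbb R^d\otimes\operatorname{Sym}^j\mathbb R^d$, $2\le j\le M$, and on $d\times d$ matrices $\rho(s)=\rho(-s)^\top$, $1\le s\le L^2$. With $u_\theta(x)=x+\sum_{j=2}^M\theta_jx^{\otimes j}/j!$, define
$$\Pi_t(\theta,\rho)=\sum_{e=0}^M\frac1{e!}\Big(\sum_{i<l}\nabla_i^\top\rho(t_i-t_l)\nabla_l\Big)^e\,u_\theta(x_1)\otimes\dots\otimes u_\theta(x_k)\Big|_{x=0},\tag{3.1}$$
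where $\nabla_i$ acts on $x_i$. This is the usual diagram formula, truncated at $M$ edges. Let $\Pi(\theta,\rho)$ be the array of these tensors, with $\Pi_0=0$. Let $\Theta$ be the compact set given by $|\theta_j|\le C_0$ and $|\rho(s)|\le C_0|s|^{-1/\Lambda}$. We choose $w$ by minimising
$$|w|^2+\delta^{-2}\Big\|\sum_bw_b\mathbf S_b-\Pi(\vartheta)\Big\|^2\quad\text{subject to}\quad\sum_bw_b=1,\ \vartheta\in\Theta.\tag{3.2}$$
These weights depend on the data only through $Y_1,\dots,Y_n$.

**Theorem 3.3.** *There are constants $\gamma$ and $C_0$, depending only on $d,J,\Lambda,\varepsilon$, such that the estimator (2.1) with the weights (3.2) satisfies*
$$\check p_{1\cdot}-p_{1\cdot}=O_P(n^{-1/2+\varepsilon})$$
*uniformly over all models satisfying (A), (R1) and (R2).*

For instance, take $d=1$, $J=3$ and $D=0.1$. Generically, the unweighted and the column-adjusted frequencies have rate $n^{-0.05}$, and regression adjustment reaches at best $n^{-0.15}$. The weights (3.2) give $n^{-0.5+\varepsilon}$.

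The next theorem shows that no estimator can get by with fewer categories. It applies locally, at every generic model.

**Theorem 3.4.** *Fix a model $P$ satisfying (A), and let $k\in\{1,2\}$. Suppose that appending the row $b_k$ to $A_k$ gives a matrix of rank $J$. Then there are $c>0$ and models $P_n$ such that, for large $n$, every estimator $T_n$ satisfies*
$$\max_{P'\in\{P,P_n\}}P'\big(|T_n-p_{1\cdot}(P')|\ge cn^{-kD/2}\big)\ge\tfrac14 .$$
*The models $P_n$ have the same $D$ and the same column marginal as $P$. With $2\Lambda$ in place of $\Lambda$, they satisfy (A) and whichever of (R1), (R2) holds for $P$.*

The *minimax exponent* of a class is the supremum of all $\kappa$ for which some estimator has error $O_P(n^{-\kappa})$ uniformly over the class.

**Corollary 3.5.** *Fix $d$, $I$, $J$, $D$ and the column marginal, and let $\Lambda$ be sufficiently large. Consider all models that satisfy (A), together with (R1) if $J>d$ and (R2) if $J\ge(d+1)(d+2)/2$. The minimax exponent of this class is*
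$$\kappa=\begin{cases}D/2,&J\le d,\\ \min(D,1/2),&d<J<(d+1)(d+2)/2,\\ 1/2,&J\ge(d+1)(d+2)/2.\end{cases}$$

## 4. Ordinal variables and two-way tables

Official statistics usually provide several low-dimensional tables rather than one large table. In the ordered probit model we can say which of them are needed, and the factor $n^\varepsilon$ disappears.

Call a model satisfying (A) *ordinal* if $Y_t=(Y_t^1,\dots,Y_t^d)$ is obtained by cutting each coordinate of
$$U_t=\Gamma\xi_t+\eta_t$$
at two or more distinct finite thresholds. Here $\eta_t$ is a function of $\zeta_t$ that forms a centred Gaussian process, possibly zero. The coordinates of $U_t$ have unit variance, and the unknown $d\times d$ matrix $\Gamma$ satisfies $|\Gamma v|\ge|v|/\Lambda$. No further restriction is placed on $X_t$.

**Theorem 4.1.** *(a) Suppose the one-way and two-way marginals of $(Y^1,\dots,Y^d)$ are known. There are weights, depending on the data only through $Y_1,\dots,Y_n$, such that*
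$$\check p_{1\cdot}-p_{1\cdot}=O_P(n^{-1/2})$$
*uniformly over the ordinal models with these marginals.*

*(b) Let $d\ge2$ and let $\Lambda$ be sufficiently large. The ordinal models with given $D$ and given one-way marginals have minimax exponent $\min(D,1/2)$, whatever the numbers of levels.*

For $d=1$, part (a) needs a single known marginal with three levels. For $d\ge2$ and $D<1/2$, part (b) shows that no use of the one-way marginals, including iterative proportional fitting, attains the parametric rate uniformly.

## 5. Conclusions

For Gaussian factor models with long memory, the value of a known marginal is determined by what it reveals about the first two latent moments. Under the rank conditions, pinning down the mean raises the exponent from $D/2$ to $\min(D,1/2)$. Pinning down the covariance as well raises it to $1/2$. The weights that achieve this are attached to stretches of time rather than to the columns of the table.

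The results are asymptotic and rely on the Gaussianity of the factors. The constant $\gamma$ comes from a compactness argument and (3.2) is not convex, so we make no claim about performance in moderate samples. Whether the factor $n^\varepsilon$ can be removed for an unknown link remains open.

## 6. Proofs

Let $Q$ be a homogeneous polynomial of degree $j$ with symmetric coefficient tensor $q$, and let $Z\sim\mathcal N(0,\Sigma)$. The Wick polynomial ${:}Q(Z){:}$ is the projection of $Q(Z)$ on the $j$th chaos, and
$$\mathbb E\,[{:}Q(Z){:}^2]=j!\,\langle q,\Sigma^{\otimes j}q\rangle\tag{6.1}$$
(Janson, 1997, Chapter 3). The right side is increasing in $\Sigma$. It remains an upper bound if a non-symmetric coefficient tensor is used.

The *reference process* has $d$ independent coordinates of unit variance, each with spectral density $f_0\propto|1-e^{\mathrm i\lambda}|^{D-1}$. Its autocorrelations satisfy $r_0(s)\asymp(1+|s|)^{-D}$ (Hosking, 1981). Under (A), the covariance operator of $\xi$ lies between two constant multiples of that of the reference process. For the reference process, the $h_{\alpha,b}$ with fixed $b$ are orthogonal, with second moments
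$$\sigma_\alpha^2=\alpha!\,m^{-2}\sum_{s,t=1}^mr_0(s-t)^{|\alpha|}\ge cm^{-|\alpha|D}.\tag{6.2}$$
For $|\alpha|=1$ we have $\sigma_\alpha^2\asymp m^{-D}$.

### Proof of Lemma 2.1

Given $\xi$, the covariance of $S_0$ and $S_s$ is at most $4\alpha_\zeta(s-\ell)$ in modulus for $s>\ell$. Replacing $S_t$ by $\mathbb E[S_t\mid\xi]$ therefore changes the block average by a term with second moment at most $C\ell/m$.

We have $\mathbb E[S_t\mid\xi]=\phi(Z_t)$, where $|\phi|\le1$ and $Z_t=(\xi_{t+t_i})_{i\le k}$. Since $f\ge c\,\mathrm{Id}$, also $\operatorname{Cov}(Z_t)\ge c\,\mathrm{Id}$. The $j$th chaos component of $\phi(Z_t)$ is $\langle\phi_j,{:}Z_t^{\otimes j}{:}\rangle/j!$, where $\phi_j$ is the $j$th derivative of $z\mapsto\mathbb E\phi(Z_0+z)$ at zero. Differentiating the Gaussian density gives $|\phi_j|\le C$ for $j\le K$.

Consider the sum of the components of order greater than $K$. By Mehler's formula in canonical coordinates (cf. Arcones, 1994, Lemma 1), its autocovariance at lag $s$ is bounded by the $(K+1)$th power of the largest canonical correlation of $Z_0$ and $Z_s$. That correlation is at most $C\max_{i,l}(1+|s+t_i-t_l|)^{-D}$. The block average of this part thus has variance at most $Cm^{-1}\sum_{s\le m}s^{-(K+1)D}$.

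In the components of order $1\le j\le K$, replace each monomial ${:}\prod_{l}\xi_{t+s_l,c_l}{:}$, where $0\le s_l\le\ell$, by ${:}\prod_l\xi_{t,c_l}{:}$. By the chain rule this produces the stated linear combination of the $h_{\alpha,b}$. By (6.1), each replacement changes the block average by a term with variance at most
$$\frac C{m^2}\int_{[-\pi,\pi]^j}\Big|\sum_{t=1}^me^{\mathrm it\sum_l\lambda_l}\Big|^2\,\big|e^{\mathrm i\sum_ls_l\lambda_l}-1\big|^2\prod_l|\lambda_l|^{D-1}\,d\lambda .$$
The middle factor is at most $2\ell\sum_l|\lambda_l|$. In the $l$th resulting term, $|\lambda_l|^D$ is bounded, and the first factor integrates over $\lambda_l$ to $2\pi m$. The remaining integrals are finite. The variance is therefore at most $C\ell/m$. ∎

### Proof of Lemma 2.2

We use two published results.

* For a Muckenhoupt $A_2$ weight on the circle, the projections on intervals of Fourier coefficients are bounded in the weighted $L^2$ space. The bound depends only on the $A_2$ constant (Hunt, Muckenhoupt and Wheeden, 1973). This applies to $f_0$, uniformly in $D\in[1/\Lambda,1]$.
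* A nonzero polynomial $Q$ of degree at most $\Delta$ in a Gaussian vector of any dimension satisfies $P(|Q|\le x\|Q\|_2)\le C\Delta x^{1/\Delta}$ (Carbery and Wright, 2001, Theorem 8).

Let $\Sigma$ be the covariance of $(\xi_1,\dots,\xi_{Bm})$. Let $\Sigma_0$ be the covariance of $B$ *independent* blocks of the reference process. Split a vector-valued trigonometric polynomial $u=\sum_bu_b$ according to the blocks. The first result gives $\sum_b\int|u_b|^2f_0\le C\int|u|^2f_0$, and hence $\Sigma\ge c\Sigma_0$.

Consider the $B\times B$ matrix $\mathbf H=(h_{\alpha,b}/\sigma_\alpha)_{|\alpha|\le K,\,b\le B}$, whose row $\alpha=0$ consists of ones. Its determinant is a polynomial in $\xi$ of degree at most $\Delta=\sum_{|\alpha|\le K}|\alpha|$. Let $q$ be the symmetric coefficient tensor of its part of degree $\Delta$.

Under $\Sigma_0$, the columns of $\mathbf H$ are independent and have orthonormal entries, so $\mathbb E(\det\mathbf H)^2=B!$. Each term of the determinant is then a product of independent chaos elements, so it lies in the $\Delta$th chaos. Thus $\Delta!\langle q,\Sigma_0^{\otimes\Delta}q\rangle=B!$.

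Under $\Sigma$, projection on the $\Delta$th chaos and (6.1) give $\mathbb E(\det\mathbf H)^2\ge c^\Delta B!$. By the second result, $\det\mathbf H\neq0$ almost surely and $1/\det\mathbf H=O_P(1)$. The entries of $\mathbf H$ have bounded second moments by (6.1). Cramer's rule yields
$$\mathbf H^{-1}=O_P(1).\tag{6.3}$$
Take $w^*=\mathbf H^{-1}(1,0,\dots,0)^\top$. ∎

### Proof of Proposition 3.1

Lemma 2.1 and (6.2) hold equally for a single block of length $n$. For (a), write
$$\tilde p_{1\cdot}-p_{1\cdot}=\sum_j\frac{p_{\cdot j}}{\hat p_{\cdot j}}\Big(\hat p_{1j}-\frac{p_{1j}}{p_{\cdot j}}\hat p_{\cdot j}\Big).$$
Each bracket is $O_P(n^{-D/2})$, and each prefactor tends to one in probability. The brackets add up to the sample mean of $\mathbb 1_{\{X_t=1\}}-P(X_t=1\mid Y_t)$. Apply Lemma 2.1 with $K=1$, and note that $e_n=o(n^{-D/2})$. The order of the variance follows by comparison with the reference process.

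For (b), the projection of the error on the first $k$ chaoses of $\xi$ is $\sum_\alpha(b_k-\beta^\top A_k)_\alpha h_\alpha$. By (6.1) and (6.2), its variance is at least $cn^{-kD}|b_k-\beta^\top A_k|^2$. ∎

### Proof of Theorem 3.2

Lemma 2.1 gives $\bar G_b=Ah_b+O_P(e_n)$. Let $\sigma\asymp n^{-D/2}$ be the common value of $\sigma_\alpha$ for $|\alpha|=1$. The matrix with columns $(1,A^{-1}\bar G_b/\sigma)$ equals $\mathbf H+o_P(1)$. By (6.3), it is invertible with probability tending to one, and $|w|=O_P(1)$. Consequently $\sum_bw_bh_b=O_P(e_n)$. Applying Lemma 2.1 to $\mathbb 1_{\{X_t=1\}}$ completes the proof. ∎

### Three auxiliary lemmas

Here $K=\lceil\Lambda\rceil$, so that $\sum_ss^{-(K+1)D}\le C$. The first lemma reduces the analysis of (3.2) to a deterministic inequality.

**Lemma 6.1.** *Let $\delta\ge m^{-1/2}$. Suppose that, for some $\vartheta_0\in\Theta$ and some linear map $\mathcal A$,*
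$$\mathbf S_b=\Pi(\vartheta_0)+\mathcal Ah_b+\mathbf R_b,\qquad\mathbb E\|\mathbf R_b\|^2\le C\delta^2,\tag{6.4}$$
$$|h|\le C\|\mathcal Ah+\Pi(\vartheta_0)-\Pi(\vartheta)\|\quad\text{for all }h\text{ and all }\vartheta\in\Theta.\tag{6.5}$$
*Then the weights (3.2) give $\check p_{1\cdot}-p_{1\cdot}=O_P(\delta)$.*

*Proof.* By Lemma 2.2, the criterion is $O_P(1)$ at $(w^*,\vartheta_0)$. A minimiser $(w,\vartheta)$ therefore satisfies $|w|=O_P(1)$ and $\|\sum_bw_b\mathbf S_b-\Pi(\vartheta)\|=O_P(\delta)$. Now (6.4) and (6.5) give $\sum_bw_bh_b=O_P(\delta)$. Apply Lemma 2.1 to $\mathbb 1_{\{X_t=1\}}$. ∎

Let $a(x)$ be the expectation of $g(Y_0)$ when $\xi_0$ is shifted by $x$, and let $a_\circ(x)$ consist of its first $d$ coordinates. For $h=(h_\alpha)_{1\le|\alpha|\le K}$ put
$$\mathcal L_1h=\sum_\alpha\frac{\partial^\alpha a(0)}{\alpha!}h_\alpha,\qquad\mathcal L_kh=\sum_\alpha\frac{\partial^\alpha(a_\circ^{\otimes k})(0)}{\alpha!}h_\alpha\quad(k\ge2).$$

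**Lemma 6.2.** *Under (R1) and (R2), $|h|\le C\big(|\mathcal L_1h|+\sum_{k=3}^K|\mathcal L_kh|\big)$.*

*Proof.* We have $\partial^\alpha a(0)=\mathbb E[g(Y_0)H_\alpha(\xi_0)]$, so $a_\circ(x)=Ax+O(|x|^2)$. Hence $\mathcal L_kh$ equals $A^{\otimes k}$ applied to the symmetric tensor with entries $h_\alpha$, $|\alpha|=k$, plus bounded multiples of the $h_\alpha$ with $|\alpha|>k$. Downward induction from $k=K$ bounds all $h_\alpha$ with $|\alpha|\ge3$. The remaining coordinates enter $\mathcal L_1h$ through $A_2$, and (R2) bounds them. ∎

The third lemma says that a nonlinearity of the link is always visible in the serial moments. Let $k\ge3$ and $\tau\in\mathbb R^d\otimes\operatorname{Sym}^{k-1}\mathbb R^d$. Write $\tau^{(i)}$ for the $k$-tensor obtained by moving the first index of $\tau$ to position $i$. With $\rho(s)=Ar(s)A^\top$, define
$$\operatorname{St}_t\tau=\sum_{i=1}^k\Big(\bigotimes_{l\ne i}\rho(t_l-t_i)\Big)\tau^{(i)},$$
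where the factor with index $l$ acts on position $l$.

**Lemma 6.3.** *For each $k\ge3$ there are $\gamma,c,L_0>0$ such that, under (A) and (R1), for all $L\ge L_0$ and all $\tau$,*
$$L^{-k}\sum_{t\in T_k(L)}|\operatorname{St}_t\tau|^2\ge cL^{-2(k-1)D}|\tau|^2.$$

*Proof.* Suppose not. For each $\nu\in\mathbb N$ there is then a counterexample with $\gamma=\nu^{-2}$, $c=\nu^{-k-1}$, $L\ge\nu^2$, exponent $D_\nu$ and $|\tau_\nu|=1$. Put $N=L/\nu$ and $z_t=N^{(k-1)D_\nu}\operatorname{St}_t\tau_\nu$. Then $N\to\infty$ and
$$N^{-k}\sum_{t\in T_k(L)}|z_t|^2\le1/\nu.\tag{6.6}$$
Since $z_t$ depends only on differences of coordinates, we may replace $T_k(L)$ by its translate $T'$ by $-\lfloor L/2\rfloor(1,\dots,1)$. This set contains every $t$ with $\max_i|t_i|\le\nu N/2-2$ and $\min_{i\ne l}|t_i-t_l|\ge N/\nu$.

We claim that every Schwartz function $\psi$ on $\mathbb R^k$ satisfies
$$N^{-k}\sum_{t\in\mathbb Z^k}\psi(t/N)z_t\to0.\tag{6.7}$$
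For the sum over $T'$, this follows from (6.6) and the Cauchy–Schwarz inequality. Outside $T'$ we have $N^{-k}\sum_{t\notin T'}|\psi(t/N)|\to0$. Moreover,
$$|z_t|\le C\sum_i\prod_{l\ne i}\Big(\frac N{1+|t_l-t_i|}\Big)^{D_\nu}.$$
Since $(1+1/\Lambda)D_\nu\le1-\Lambda^{-2}$, the sums $N^{-k}\sum_t|\psi(t/N)||z_t|^{1+1/\Lambda}$ are bounded. Hölder's inequality proves (6.7).

Choose $\psi$ such that $\Psi(\lambda)=\int\psi(x)e^{\mathrm i\lambda\cdot x}dx$ is a given element of $C_c^\infty((\mathbb R\setminus\{0\})^k)$. Let $V_\nu(\lambda)=N^{D_\nu-1}Af(\lambda/N)A^\top$, computed in the $\nu$th model. Insert the spectral representation of $\rho$ and use Poisson summation. For large $\nu$, the left side of (6.7) becomes
$$\int_{\lambda_1+\dots+\lambda_k=0}\Psi(\lambda)\sum_i\Big(\bigotimes_{l\ne i}V_\nu(\lambda_l)\Big)\tau_\nu^{(i)}\,d\lambda,$$
where $d\lambda$ is Lebesgue measure in any $k-1$ of the coordinates.

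Along a subsequence, $D_\nu\to D\in(0,1)$, $\tau_\nu\to\tau$ with $|\tau|=1$, and $V_\nu\to V$ weak-$*$ in $L^\infty$ on compact subsets of $\mathbb R\setminus\{0\}$. The limit $V(\lambda)$ is Hermitian, and its eigenvalues are of exact order $|\lambda|^{D-1}$. In the $i$th summand the $\lambda_l$, $l\ne i$, are free coordinates, so the tensor product also converges weak-$*$. Hence
$$\sum_i\Big(\bigotimes_{l\ne i}V(\lambda_l)\Big)\tau^{(i)}=0\quad\text{for almost all }\lambda\text{ with }\textstyle\sum_l\lambda_l=0 .$$

Multiplying by $\bigotimes_lV(\lambda_l)^{-1}$ gives
$$v_1(-\lambda_2-\dots-\lambda_k)+v_2(\lambda_2)+\dots+v_k(\lambda_k)=0,$$
where $v_i(\lambda)$ is $V(\lambda)^{-1}$ applied to position $i$ of $\tau^{(i)}$. These functions satisfy $|v_i(\lambda)|\asymp|\lambda|^{1-D}$ almost everywhere on $\mathbb R$. Applying $\partial_2\partial_3$ in the sense of distributions shows that $v_1$ is affine. This is incompatible with $0<1-D<1$. ∎

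### Proof of Theorem 3.3

Lemma 6.3 remains true when $\gamma$ is decreased. Choose $\gamma$ so that it holds for $3\le k\le M+1$, and so that $|T_k(\ell)|\ge\ell^k/2$ for $k\le M+1$ and large $\ell$.

Let $u(x)=a_\circ(A^{-1}x)$, so that $u(0)=0$ and $u'(0)=\mathrm{Id}$. Let $\theta_j$ be the $j$th derivative of $u$ at zero, and let $\rho(s)=Ar(s)A^\top$. For $C_0$ large enough, $\vartheta_0=(\theta,\rho)$ belongs to $\Theta$. We verify the two hypotheses of Lemma 6.1.

*Step 1: the expansion (6.4).* Let $t\in T_k(\ell)$ with $\ell\in\{L,L^2\}$, and let $\mu_t$ be the function $\mu$ of Lemma 2.1 for $\bigotimes_iG_{t_i}$. By the mixing assumption,
$$\mathbb E\Big[\bigotimes_iG_{t_i}\,\Big|\,\xi\Big]=\bigotimes_i\mathbb E[G_{t_i}\mid\xi_{t_i}]+O(e^{-\gamma L/\Lambda}).$$
The vector $(\xi_{t_i})_{i\le k}$ has covariance $\mathrm{Id}+W$, where $|W|\le CL^{-D}$.

The density of $\mathcal N(0,\mathrm{Id}+sW)$ solves the heat equation $\partial_s=\sum_{i<l}\nabla_i^\top r(t_i-t_l)\nabla_l$. For large $n$, its $(M+1)$th derivative in $s\in[0,1]$ has $L^1$ norm at most $C|W|^{M+1}$. Taylor's formula at $s=0$ and the substitution $a_\circ(x)=u(Ax)$ give
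$$\mu_t(0)=\Pi_t(\theta,\rho)+O(L^{-(M+1)D})=\Pi_t(\theta,\rho)+O(n^{-1}).$$

Lemma 2.1, with windows of length at most $L^2$, now gives (6.4) with
$$(\mathcal Ah)_0=\mathcal L_1h,\qquad(\mathcal Ah)_t=\sum_\alpha\frac{\partial^\alpha\mu_t(0)}{\alpha!}h_\alpha.$$
The spatial derivatives of the Gaussian density converge in $L^1$ as $W\to0$. Therefore, uniformly in $t$,
$$|(\mathcal Ah)_t-\mathcal L_kh|\le o(1)|h|.\tag{6.8}$$

*Step 2: variation of $\Pi$.* Fix $h$ and $(\theta',\rho')\in\Theta$, and put
$$\mathcal E=\|\mathcal Ah+\Pi(\theta,\rho)-\Pi(\theta',\rho')\|,\qquad x_j=L^{-jD}|\theta_j-\theta'_j|,\qquad x=\sum_{j=2}^Mx_j,$$
$$y=\sum_{\ell\in\{L,L^2\}}\big\|\big((\rho-\rho')(t_1-t_2)\big)_t\big\|_{2,\ell}.$$
Write $\Pi(\theta,\rho)-\Pi(\theta',\rho')=\Delta^\theta+\Delta^\rho$, where
$$\Delta^\theta=\Pi(\theta,\rho)-\Pi(\theta',\rho),\qquad\Delta^\rho=\Pi(\theta',\rho)-\Pi(\theta',\rho').$$

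Expanding (3.1) gives a finite sum over loopless multigraphs on $k$ vertices. Each edge carries a factor $\rho$. Each vertex of degree $j$ carries $\theta_j$, where $\theta_1=\mathrm{Id}$. Graphs with an isolated vertex contribute zero.

For $k\ge3$, every contributing graph has at least two edges. For $k=2$, the graph with one edge contributes $\rho(t_1-t_2)$. At all lags involved, both $\rho$ and $\rho'$ are $o(1)$. Moreover, the average over $T_k(\ell)$ of a nonnegative function of $(t_i,t_l)$ is at most twice its average over $T_2(\ell)$. Hence
$$\|\Delta^\rho\|_{k,\ell}\le o(1)y\quad(k\ge3),\qquad\sum_\ell\|\Delta^\rho\|_{2,\ell}\ge(1-o(1))y.\tag{6.9}$$

In $\Delta^\theta$, change one vertex at a time from $\theta$ to $\theta'$. A term in which a vertex of degree $j$ is changed has at least $j$ edges, and each edge factor is $O(\ell^{-D})$. Thus, for all $k$,
$$\|\Delta^\theta\|_{k,L}\le Cx,\qquad\|\Delta^\theta\|_{k,L^2}\le o(1)x.\tag{6.10}$$

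Now let $k\ge3$ and $\ell=L$. Terms with more than $j$ edges are $o(1)x_j$. If a term has exactly $j$ edges, all of them meet the changed vertex. Since no vertex is isolated, this forces $j\ge k-1$, with equality only for a simple star. The simple stars add up to $\operatorname{St}_t(\theta_{k-1}-\theta'_{k-1})$. Lemma 6.3 therefore gives
$$\|\Delta^\theta\|_{k,L}\ge cx_{k-1}-C\sum_{j\ge k}x_j-o(1)x.\tag{6.11}$$

*Step 3: the inequality (6.5).* First use the marginal component and the components with $k\ge3$ at scale $L^2$. Lemma 6.2 and (6.8)–(6.10) give
$$|h|\le C\mathcal E+o(1)(|h|+x+y).$$
Next use scale $L$. Applying (6.9) and (6.11) successively for $k=M+1,M,\dots,3$ gives
$$x\le C(\mathcal E+|h|)+o(1)(x+y).$$
Finally, the components with $k=2$, together with (6.9) and (6.10), give
$$y\le C(\mathcal E+|h|+x).$$
Inserting each inequality into the following ones yields $|h|+x+y\le C\mathcal E+o(1)(|h|+x+y)$. This proves (6.5) for large $n$. Since $\delta\le Cn^{-1/2+\varepsilon}$, Lemma 6.1 completes the proof. ∎

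### Proof of Theorem 3.4

Fix a smooth even probability density $\chi$ supported in $[-1,1]$. For $x\in\mathbb R^d$ and a symmetric matrix $S$, let $\xi'$ be a stationary Gaussian process with mean $x$ and spectral density
$$f(\lambda)+n\chi(n\lambda)S.$$
Its marginal law is $\mathcal N(x,\mathrm{Id}+S)$. Let $P_{x,S}$ be the model that generates the observations $F(\xi'_t,\zeta_t)$.

The spectral density changes by at most $Cn^D|S||\lambda|^{D-1}$. The covariance at lag $s$ changes by at most $|S||\hat\chi(s/n)|\le Cn^D|S||s|^{-D}$. Standardise $\xi'$ and absorb the affine map into $F$. If $|x|$ and $n^D|S|$ are small, then $P_{x,S}$ satisfies (A) with $2\Lambda$. By continuity, the same holds for (R1) and (R2) whenever $P$ satisfies them.

We next bound the Kullback–Leibler divergence. Let $u$ be a trigonometric polynomial of degree at most $n$, and let $|\lambda_0|\le1/n$. The de la Vallée Poussin kernel reproduces $u$ and is bounded by $Cn/(1+n^2\lambda^2)$ on $[-\pi,\pi]$. The Cauchy–Schwarz inequality gives
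$$|u(\lambda_0)|^2\le Cn^D\int_{-\pi}^\pi|u(\lambda)|^2|\lambda|^{D-1}d\lambda .$$
Let $\Sigma$ be the covariance of $(\xi_1,\dots,\xi_n)$. By duality,
$$z^*\Sigma^{-1}z\le Cn^D|v|^2\quad\text{for }z=(e^{\mathrm it\lambda_0}v)_{t\le n},\ v\in\mathbb R^d.\tag{6.12}$$

The change in $\Sigma$ lies between $-|S|\Sigma_1$ and $|S|\Sigma_1$, where $\Sigma_1$ is the covariance matrix with spectral density $n\chi(n\lambda)\mathrm{Id}$. Integrating (6.12) gives $\operatorname{tr}(\Sigma^{-1}\Sigma_1)\le Cn^D$. After whitening by $\Sigma^{-1/2}$, the change therefore has trace norm at most $Cn^D|S|$. The formula for the divergence of two Gaussian laws, (6.12) with $\lambda_0=0$, and data processing now yield, for the $n$ observations and small $n^D|S|$,
$$\mathrm{KL}(P_{x,S}\,\|\,P)\le C\big(n^D|x|^2+n^{2D}|S|^2\big).\tag{6.13}$$

The map $(x,S)\mapsto(p_{\cdot1},\dots,p_{\cdot J-1},p_{1\cdot})$ is smooth and does not depend on $n$. By the heat equation, its Jacobian at zero is $A_2$ with the row $b_2$ appended. Its Jacobian in $x$ alone is $A_1$ with $b_1$ appended.

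Under the rank assumption, the relevant map has a smooth local right inverse. For small $c_1>0$ we can thus keep the column marginal fixed and increase $p_{1\cdot}$ by $c_1n^{-kD/2}$. This uses $|x|+|S|\le Cc_1n^{-kD/2}$, with $S=0$ if $k=1$. By (6.13) and Pinsker's inequality, the total variation distance is at most $1/2$ for small $c_1$. Le Cam's two-point inequality gives the claim with $c=c_1/2$. ∎

### Proof of Corollary 3.5

The three upper bounds on the error come from the unweighted frequency, Theorem 3.2 and Theorem 3.3.

For the lower bounds, let $\xi$ be the reference process and let $\zeta$ be i.i.d. uniform. Take bounded functions $\psi_\alpha$ that are biorthogonal to the $H_\alpha$, $|\alpha|\le2$; suitable linear combinations of truncated Hermite polynomials will do. Choose $F$ such that
$$P(X_0=i,Y_0=j\mid\xi_0=z)=p_{\cdot j}/I+\sum_{1\le|\alpha|\le2}c_{ij\alpha}\psi_\alpha(z),\qquad\sum_{i,j}c_{ij\alpha}=0.$$
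For small coefficients these probabilities are bounded away from zero, and the entries of $A_2$ and $b_2$ can be any sufficiently small numbers. Choose them so that all square submatrices of $A_2$ with $b_2$ appended are invertible.

For large $\Lambda$, this model belongs to the class defined with $\Lambda/2$. Theorem 3.4 applies with $k=1$ if $J\le d$, and with $k=2$ if $J<(d+1)(d+2)/2$. It gives $\kappa\le D/2$ and $\kappa\le D$, respectively.

Finally, move conditional mass $c_1n^{-1/2}$ from cell $(2,1)$ to cell $(1,1)$ for every $z$. This changes neither the column marginal nor $A_2$, and the divergence is at most $Cc_1^2$. Hence $\kappa\le1/2$. ∎

### Proof of Theorem 4.1

(a) The known marginals determine the thresholds. They also determine $\Omega=\operatorname{Cov}(U_0)$, because a bivariate normal orthant probability is strictly increasing in the correlation. Note that $\Omega\ge\Gamma\Gamma^\top$ is invertible.

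Let $\tau_c<\tau'_c$ be the first two thresholds of coordinate $c$. Redefine $g$ as the vector of centred indicators of
$$\{U_c>\tau_c\},\qquad\{U_c>\tau'_c\},\qquad\{U_c>\tau_c,\ U_e>\tau_e\}\quad(c<e),$$
and let $G$ consist of the first group. The proofs of Theorem 3.2 and Lemmas 6.1 and 6.2 apply to this $g$, which is bounded, known and centred.

We check the rank conditions, with a new constant. Let $\varphi$ be the normal density. Then $A=\operatorname{diag}(\varphi(\tau_c))\Gamma$, which gives (R1). A change $(x,S)$ of the latent mean and covariance changes those of $U_0$ by $(x',S')=(\Gamma x,\Gamma S\Gamma^\top)$. The derivative of $P(U_c>\tau)$ in this direction is $\varphi(\tau)(x'_c+\tau S'_{cc}/2)$. The two thresholds thus determine $x'_c$ and $S'_{cc}$. The joint probability then determines $S'_{ce}$, whose coefficient is a positive bivariate normal density. This gives (R2).

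Fix a lag $\ell$. Let $\mathbf S_b$ consist of $\bar g_b$ and the block averages of
$$G_{s+i\ell}\otimes G_{s+l\ell}\quad(1\le i<l\le K),\qquad G_{s+\ell}\otimes\dots\otimes G_{s+k\ell}\quad(3\le k\le K).$$
Their expectations form a *known* function $\Pi(\rho)$ of $\rho=(\operatorname{Cov}(U_{i\ell},U_{l\ell}))_{i<l}$. This function is smooth near zero and does not depend on $\ell$.

At $\rho=0$, the derivative of the pair moments is diagonal with entries $\varphi(\tau_c)\varphi(\tau_e)>0$. The derivative of each moment with $k\ge3$ vanishes there, because an independent centred factor remains.

Use (3.2) with the Euclidean norm, $\delta=m^{-1/2}$ and $\Theta=\{|\rho'|\le\omega\}$, where $\omega$ is small. By (A), the true $\rho$ tends to zero uniformly as $\ell\to\infty$. Choose $\ell=\ell(\omega)$ so large that $\rho\in\Theta$ and that the error in (6.8) is at most $\omega|h|$.

Lemma 2.1 gives (6.4). Put $y=|\rho-\rho'|$ and $\mathcal E=\|\mathcal Ah+\Pi(\rho)-\Pi(\rho')\|$. Lemma 6.2 and Taylor's formula give
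$$|h|\le C\mathcal E+C\omega(|h|+y),\qquad y\le C(\mathcal E+|h|)+C\omega y,$$
with $C$ independent of $\omega$. For small $\omega$ this implies (6.5), and Lemma 6.1 proves (a).

(b) The vector $G$ uses only one-way marginals, so Theorem 3.2 gives $\kappa\ge\min(D,1/2)$.

For the converse, take the reference process, $\Gamma=\mathrm{Id}$ and $\eta=0$. Let $X_t=1$ exactly when $U_{t,1}>\tau_1$ and $U_{t,2}>\tau_2$. Consider $P_{0,S}$ with $S_{12}=S_{21}=c_1n^{-D}$ and all other entries zero. This is an ordinal model with the same one-way marginals, and $p_{1\cdot}$ changes by an amount of exact order $n^{-D}$. By (6.13) and the two-point inequality, $\kappa\le D$. Models in which $X$ is i.i.d. and independent of $Y$ show that $\kappa\le1/2$. ∎
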